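\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\seeproof}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\hfill$\square$\par\smallskip}

\begin{document}
\title{Algorithmic Recommendations for Arbitrary Welfare Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm observes a buyer's values and sellers' prices, recommends at most one product, and cannot make transfers. Sellers have private costs with positive densities, independent of one another and of values. Ichihashi and Smolin (2026) find the optimal algorithm for a designer who favors the buyer. They leave open the problem of a designer who favors competing sellers when values are uncertain. Under designer-preferred equilibrium selection, I characterize optimal algorithms for every linear objective in buyer surplus and individual seller profits. In equilibrium, every optimal algorithm ranks products by scores that are affine in own value, with coefficients that depend on own price. The scores are obtained from a convex program. For every weighted average of total and seller surplus and every number of sellers, I also find the exact worst-case ratio between algorithms and mechanisms that can use lump-sum transfers.
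\end{abstract}

\section{Introduction}

A recommendation algorithm serves whoever designs it. A subscription assistant may serve the buyer, whereas a marketplace may care more about its merchants, or about one merchant that it owns. In each case, sellers choose their own prices and the buyer can turn a recommendation down. This paper asks what the designer can achieve under these two constraints, whichever side it favors.

I use the model of Ichihashi and Smolin (2026), henceforth IS. A buyer with unit demand faces several sellers. Their costs are private, have positive densities, and are independent of one another and of the buyer's values. Values may be arbitrarily correlated. The algorithm sees values and prices and shows the buyer at most one product. The designer selects the equilibrium.

The main theorem of IS concerns objectives between total surplus and buyer surplus. For these objectives, the buyer's freedom to refuse is costless, and the optimal algorithm matches the optimal direct mechanism. The argument stops working once sellers carry more weight than the buyer. IS solve that case when there is one seller or when values are commonly known, and they leave the general problem open (their Section~6.2).

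Theorem~\ref{thm:main} solves it. The theorem allows arbitrary real weights on the buyer and on each seller, and it requires no regularity of virtual costs. It shows that an optimal algorithm exists, expresses its value as the minimum of a convex program, and gives necessary and sufficient conditions for optimality. It therefore determines the whole set of attainable payoffs. The program assigns each product a score that is affine in its own value, and every optimal algorithm sells a product with the highest nonnegative score, or nothing if no score is positive. I do not obtain the scores in closed form in general.

Section~\ref{sec:implications} draws out the consequences. Suppose the buyer has positive weight. A seller with no more weight than the buyer can be scored by ironed virtual surplus, however her rivals are weighted. When this applies to all sellers, the theorem of IS follows. A seller with more weight than the buyer is treated differently. With at least two sellers and suitably bounded densities, her score puts extra weight on value for a positive measure of trading types, and the buyer earns exactly zero from those types.

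Finally, I measure how far algorithms fall short of mechanisms. Consider the objective with weight $\lambda\in[0,1]$ on seller surplus and $1-\lambda$ on total surplus. IS show that mechanisms with lump-sum transfers typically do strictly better when $\lambda>0$. Theorem~\ref{thm:ratio} gives the exact worst-case ratio for every $\lambda$ and every number $J$ of sellers. It is $(1+\lambda)/(1+2\lambda)$ for two sellers and $1/(1+\frac12+\dots+\frac1J)$ for $\lambda=1$.

\medskip
\noindent\emph{Related literature.} The closest work is IS, from which I take the model and the implementation lemma. Their Theorem~1 (buyer-aligned objectives), Proposition~1 (one seller), and Proposition~12 (known values) solve special cases of the problem studied here. They also note that ironing extends their equality of objective values to irregular costs. In those cases, one can solve a relaxed problem and check the buyer's constraints afterward. The new step here is to construct multipliers for this continuum of constraints when they bind.

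The proofs use the virtual costs and ironing of Myerson (1981) and Baron and Myerson (1982), and the view of a monotone allocation as a mixture of posted prices, as in Riley and Zeckhauser (1983). A convex term in my program plays the role of the price function in the persuasion duality of Dworczak and Martini (2019).

With known values, maximizing seller surplus is the weak-cartel problem of McAfee and McMillan (1992) and the money-burning problem of Hartline and Roughgarden (2008). The latter prove that the worst-case loss is logarithmic. Their guarantee mixes lotteries among the highest bidders, and their exponential example yields the harmonic bound. Theorem~\ref{thm:ratio} uses their lotteries, with weights that make the guarantee exact for each $\lambda$. I claim no priority for its endpoint $\lambda=1$ as a statement about money burning.

\section{Model}

A buyer with unit demand faces sellers $j=1,\dots,J$. Option $0$ stands for no purchase. The value profile $\mathbf v\in[0,1]^J$ has distribution $G$, and $\bar v_j>0$ denotes the top of the support of $v_j$. Seller $j$'s cost $c_j\in[0,1]$ has distribution $F_j$, with a density $f_j$ that is positive on $(0,1)$. The variables $\mathbf v,c_1,\dots,c_J$ are independent. An \emph{algorithm} maps each profile of values and prices to a distribution over $\{0,1,\dots,J\}$.

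\paragraph{Timing.}
The designer publicly commits to an algorithm. Sellers learn their own costs and post prices simultaneously, and the algorithm makes its recommendation. If it recommends product $j$, the buyer sees $j$ and $p_j$, but not the values, and either buys that product or buys nothing. A purchase gives the buyer $v_j-p_j$ and the seller $p_j-c_j$. All other payoffs are zero. Equilibrium means perfect Bayesian equilibrium.

\paragraph{Objective.}
Let $\BS$ be expected buyer surplus and $\Pi_j$ be seller $j$'s expected profit. Given $w\in\mathbb R^{J+1}$, the designer maximizes
\[
W_w=w_0\,\BS+\sum_{j=1}^J w_j\Pi_j .
\]
Let $W^*(w)$ be the supremum over algorithms and equilibria. An \emph{optimal algorithm} is an algorithm together with an equilibrium that attains it. The main theorem of IS covers $w_0=1$ and $w_1=\dots=w_J\in[0,1]$.

\section{Analysis}

\subsection{Feasible Outcomes}

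An \emph{allocation} $q$ specifies the probability $q_j(\mathbf v,\mathbf c)$ of each outcome $j=0,\dots,J$. For each seller, define
\begin{align*}
Q_j(c)&=\E[q_j\mid c_j=c], & V_j(c)&=\E[v_jq_j\mid c_j=c],\\
U_j(c)&=\int_c^1Q_j(x)\,dx, & T_j(c)&=cQ_j(c)+U_j(c).
\end{align*}
These are the sale probability, delivered value, profit, and revenue of type $c$. The type is \emph{active} if $Q_j(c)>0$. Call $q$ \emph{feasible} if each $Q_j$ agrees almost everywhere with a nonincreasing function and $V_j\ge T_j$ almost everywhere. The payoffs of a feasible allocation are $\Pi_j=\E[U_j]$ and $\BS=\sum_j\E[V_j-T_j]$.

\begin{lemma}[Ichihashi and Smolin]\label{lem:implementation}
Every algorithm and equilibrium induce a feasible allocation and yield its payoffs. Conversely, the payoffs of every feasible allocation are attained by some algorithm and equilibrium.
\end{lemma}
\seeproof{app:implementation}

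IS also observe that an allocation is feasible if
\begin{equation}\label{eq:sufficient}
\text{each $q_j$ is nonincreasing in $c_j$ and vanishes when $c_j\ge v_j$.}
\end{equation}
Indeed, \eqref{eq:sufficient} gives $\int_{c_j}^1q_j(\mathbf v,x,\mathbf c_{-j})\,dx\le(v_j-c_j)q_j(\mathbf v,\mathbf c)$.

To a seller, a feasible allocation looks like a random posted price. Let $\nu_j$ be the measure on $(0,1]$, of mass at most one, for which $Q_j(c)=\nu_j([c,1])$ almost everywhere. Let $\pi_j(r)=\E[(r-c_j)^+]=\int_0^rF_j(c)\,dc$ be the expected profit from the right to sell at price $r$. Then
\begin{equation}\label{eq:mixture}
T_j(c)=\int_{[c,1]}r\,d\nu_j(r)\ \text{ a.e.},\qquad
U_j(c)=\int(r-c)^+d\nu_j(r),\qquad
\Pi_j=\int\pi_j\,d\nu_j .
\end{equation}
Because $U_j(c)\le V_j(c)-cQ_j(c)$ almost everywhere, continuity gives
\begin{equation}\label{eq:cap}
U_j(c)\le\bar U_j(c):=\E[(v_j-c)^+]\qquad\text{for all }c.
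\end{equation}
In particular, $\nu_j$ is concentrated on $[0,\bar v_j]$, and almost no type above $\bar v_j$ sells.

\subsection{Scores}

\begin{definition}[Admissible Scores]
A \emph{score} for seller $j$ is a function $\sigma_j(v,c)=A_j(c)v-D_j(c)$, where $A_j$ and $D_j$ are $F_j$-integrable, $A_j\ge w_0$ on $[0,\bar v_j)$, and $A_j=D_j=0$ on $[\bar v_j,1]$. A \emph{system} $(\sigma,\Phi)$ consists of a score and a continuous, convex, nondecreasing function $\Phi_j:[0,\bar v_j]\to\mathbb R_+$ for each seller. It is \emph{admissible} if, for all $j$ and $r\in[0,\bar v_j]$,
\begin{equation}\label{eq:admissible}
\Gamma_j(r):=\E\big[\sigma_j(r,c_j)\one\{c_j\le r\}\big]+\Phi_j(r)-w_j\pi_j(r)\ \ge\ 0 .
\end{equation}
It is \emph{pure} if every $\Phi_j$ is zero.
\end{definition}

Written without arguments, $\sigma_j$ means $\sigma_j(v_j,c_j)$. Set $\sigma_0=0$ and
\[
C(\sigma,\Phi)=\E\Big[\max_{0\le j\le J}\sigma_j\Big]+\sum_{j=1}^J\E[\Phi_j(v_j)] .
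\]

To interpret \eqref{eq:admissible}, imagine that a product worth $r$ is sold at price $r$ whenever its cost is below $r$. The buyer earns nothing, so the designer values this trade at $w_j\pi_j(r)$. A pure admissible system credits each such trade with at least that amount, and it credits additional value at a rate of at least $w_0$. The function $\Phi_j$ is a shadow price on the cap \eqref{eq:cap}. It does not enter the ranking of products.

\begin{lemma}[Verification Lemma]\label{lem:verification}
For every feasible allocation and admissible system, $W_w\le C(\sigma,\Phi)$. Equality holds if and only if:
\begin{enumerate}
\item[(a)] almost surely, $q$ selects an option in $\{0,\dots,J\}$ with the highest score;
\item[(b)] for each $j$, $A_j(c)=w_0$ for almost every $c$ with $V_j(c)>T_j(c)$;
\item[(c)] for each $j$, $\Gamma_j=0$ on the support of $\nu_j$;
\item[(d)] for each $j$, $\int\Phi_j\,d\nu_j=\E[\Phi_j(v_j)]$.
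\end{enumerate}
\end{lemma}
\seeproof{app:verification}

\subsection{General Case}

The main result is that some system always makes this bound exact.

\begin{theorem}[Optimal Algorithms]\label{thm:main}
For every $w\in\mathbb R^{J+1}$, the following hold.
\begin{enumerate}
\item An optimal algorithm exists, and
\begin{equation}\label{eq:program}
W^*(w)=\min\{C(\sigma,\Phi):(\sigma,\Phi)\text{ is admissible}\}.
\end{equation}
The infimum over pure admissible systems has the same value.
\item Fix any minimizer. An algorithm and equilibrium are optimal if and only if the induced allocation satisfies (a)--(d).
\item If $w_0>0$ and $G$ has a density, all optimal algorithms induce the same deterministic allocation almost everywhere, and hence the same payoffs.
\end{enumerate}
Moreover, a vector $x=(\BS,\Pi_1,\dots,\Pi_J)$ is attainable if and only if $w\cdot x\le W^*(w)$ for all $w$.
\end{theorem}
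\seeproof{app:main}

The equality of values comes from a minimax argument. The harder part is the existence of a minimizer, on which parts 2 and 3 rest. The buyer's constraints cannot be made uniformly slack, because the surplus of the highest types vanishes, and a minimizing sequence of scores may concentrate on ever smaller sets of types. The proof moves the concentrated part into $\Phi_j$. Independence of costs makes this move free in the limit.

The algorithm does not observe costs, but prices carry the information it needs.

\begin{corollary}[Scoring by Value and Price]\label{cor:prices}
Fix a minimizer and an optimal algorithm. Almost surely, the equilibrium outcome maximizes
\[
\E[A_j(c_j)\mid p_j]\,v_j-\E[D_j(c_j)\mid p_j]
\]
among the sellers and the no-purchase option, whose score is zero.
\end{corollary}
\seeproof{app:prices}

Thus, even with correlated values, a product's score need not depend on the values or prices of its rivals.

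\section{Economic Implications}\label{sec:implications}

\subsection{Sellers Weighted Below the Buyer}

Suppose that $w_0>0$ and $w_j\le w_0$. Define
\[
\gamma_j(c)=w_0c+(w_0-w_j)\frac{F_j(c)}{f_j(c)},\qquad
I_j(r)=\E[\gamma_j(c_j)\one\{c_j\le r\}]=w_0rF_j(r)-w_j\pi_j(r).
\]
Let $\bar I_j$ be the largest function below $I_j$ that is convex in the quantile $F_j(r)$. Its left derivative with respect to the quantile is the ironed virtual cost $\bar\gamma_j$.

\begin{proposition}[Virtual-Surplus Scores]\label{prop:virtual}
Let $w_0>0$. There is a minimizer in which every seller with $w_j\le w_0$ has $\Phi_j=0$ and $\sigma_j(v,c)=w_0v-\bar\gamma_j(c)$ for $c<\bar v_j$. If $w_j\le w_0$ for all $j$, then $W^*(w)$ is also the maximum of $W_w$ over direct mechanisms that are incentive compatible and individually rational for sellers.
\end{proposition}
\seeproof{app:virtual}

Take $w_0=1$, $w_j=1-\alpha$ with $\alpha\in[0,1]$, and strictly increasing virtual costs. Ties in virtual surplus then have probability zero, so optimal algorithms and optimal mechanisms have the same allocation. With the normalization that the highest type earns zero, they have the same payoffs. This is Theorem~1 of IS. The proposition also covers a platform that favors one seller: only that seller's part of the system remains to be found from \eqref{eq:program}.

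\subsection{Sellers Weighted Above the Buyer}

Call a market \emph{smooth} if $G$ has a density on $[0,1]^J$ that is bounded above and away from zero, and each $f_j$ is bounded away from zero.

\begin{proposition}[Extra Weight on Value]\label{prop:smooth}
Suppose the market is smooth, $J\ge2$, and $w_0>0$. Then \eqref{eq:program} has a pure minimizer. In every pure minimizer, each seller with $w_j>w_0$ has $A_j>w_0$ on a positive-measure set of types that are active at the optimum. Under every optimal algorithm, $V_j=T_j$ almost everywhere on that set.
\end{proposition}
\seeproof{app:smooth}

The designer wants a favored seller to charge more, but her price cannot exceed the value that the buyer expects from her product. Where this limit binds, delivering more value has a second benefit, because it supports a higher price. The excess slope $A_j-w_0$ measures that benefit.

Uncertainty about values also lets the designer use good matches to sell bad ones. In the solutions of IS, no product is sold when its cost exceeds its value. The next example shows that such sales can be necessary.

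\begin{example}[Uniform Costs]
Three sellers have uniform costs and a common value $v$, which is $1/2$ or $1$ with equal probability. The designer maximizes seller surplus, so $w=(0,1,1,1)$. Because $\pi_j(r)=r^2/2$, the pure system $\sigma_j=v/2$ is admissible. Seller surplus is therefore at most $\E[v]/2=3/8$.

To attain the bound, allocate to the lowest-cost seller when $v=1/2$. When $v=1$, set
\[
q_j=\tfrac13-\big(c_j-\tfrac12\big)^2+\tfrac12\sum_{k\ne j}\big(c_k-\tfrac12\big)^2 .
\]
These probabilities are at least $1/12$ and sum to one. Integration gives
\[
Q_j(c)=\tfrac7{12}-\tfrac c2,\qquad V_j(c)=T_j(c)=\tfrac13-\tfrac{c^2}4,\qquad \Pi_j=\tfrac18 .
\]
The allocation is thus feasible and optimal, and type $c$ posts the price $(4-3c^2)/(7-6c)$.

Since all three scores are positive, condition (a) implies that \emph{every} seller-optimal algorithm makes a sale with probability one. It does so even on the event, of probability $1/16$, that all costs exceed the value. Applying the known-value allocation of IS state by state yields only $23/64$.\hfill$\lozenge$
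\end{example}

\subsection{Algorithms and Mechanisms}

Write $\mathrm{SS}=\sum_j\Pi_j$ and $\TS=\BS+\mathrm{SS}$. For $\lambda\in[0,1]$, let $W^*_\lambda$ be the best value of $(1-\lambda)\TS+\lambda\,\mathrm{SS}$ attainable by an algorithm. The corresponding weights are $w_0=1-\lambda$ and $w_j=1$.

As in Claim~2 of IS, compare algorithms with incentive-compatible direct mechanisms that are individually rational for sellers and satisfy $\BS\ge0$. The best such mechanism allocates efficiently and passes the buyer's surplus to the sellers as a lump sum. Its value is the first-best surplus $\TS^*=\E[\max_j(v_j-c_j)^+]$. Define
\[
a_1=1,\qquad a_{i+1}=\frac{i\lambda}{1+i\lambda}\,a_i,\qquad H_J(\lambda)=\sum_{i=1}^Ja_i .
\]

\begin{theorem}[Exact Worst-Case Loss]\label{thm:ratio}
For every $J\ge1$ and $\lambda\in[0,1]$,
\[
\inf_{G,F_1,\dots,F_J}\ \frac{W^*_\lambda}{\TS^*}=\frac1{H_J(\lambda)} .
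\]
For $0<\lambda<1$, the infimum is attained when all values equal $1$ and $F_j(c)=c^{\lambda/(1-\lambda)}$ for all $j$.
\end{theorem}
\seeproof{app:ratio}

The guarantee comes from a simple allocation. Rank the products by $v_j-c_j$, and sell the product of rank $i$ with probability $a_i/H_J(\lambda)$ if its surplus is positive. Giving lower ranks a chance softens competition. The weights are chosen so that the rents created in this way offset exactly the dependence of the objective on all ranks but the first. The allocation is efficient at $\lambda=0$, and at $\lambda=1$ the probabilities are proportional to $1,\frac12,\dots,\frac1J$.

\section{Conclusion}

With independent private costs, affine scoring describes optimal recommendations for every linear welfare objective. Virtual surplus is the special case in which the slope equals the buyer's weight. A designer who favors sellers may have to use steeper scores and induce trades that destroy surplus. The analysis keeps the assumptions that the algorithm is a gatekeeper and that the designer selects the equilibrium, and it does not cover correlated costs.

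\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baron, D. P. and R. B. Myerson (1982): ``Regulating a Monopolist with Unknown Costs,'' \emph{Econometrica}, 50, 911--930.
\item Brooks, J. K. and R. V. Chacon (1980): ``Continuity and Compactness of Measures,'' \emph{Advances in Mathematics}, 37, 16--26.
\item Dworczak, P. and G. Martini (2019): ``The Simple Economics of Optimal Persuasion,'' \emph{Journal of Political Economy}, 127, 1993--2048.
\item Fan, K. (1953): ``Minimax Theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.
\item Hartline, J. D. and T. Roughgarden (2008): ``Optimal Mechanism Design and Money Burning,'' \emph{Proceedings of STOC}; arXiv:0804.2097.
\item Ichihashi, S. and A. Smolin (2026): ``Algorithmic Recommendations and Strategic Pricing,'' arXiv:2309.12122, version of August 26, 2026.
\item Koml\'os, J. (1967): ``A Generalization of a Problem of Steinhaus,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18, 217--229.
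\item McAfee, R. P. and J. McMillan (1992): ``Bidding Rings,'' \emph{American Economic Review}, 82, 579--599.
\item Myerson, R. B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.
\item Riley, J. and R. Zeckhauser (1983): ``Optimal Selling Strategies: When to Haggle, When to Hold Firm,'' \emph{Quarterly Journal of Economics}, 98, 267--289.
\end{list}

\appendix
\section{Proofs}

For a measure $\nu_j$, write $Q^\nu_j(c)=\nu_j([c,1])$ and $T^\nu_j(c)=\int_{[c,1]}r\,d\nu_j(r)$.

\subsection{Proof of Lemma~\ref{lem:implementation}}\label{app:implementation}

Lemma~1 of IS states the following. Suppose a direct mechanism has nonincreasing $Q_j$, interim transfers $T_j$, and $V_j\ge T_j$ at every type. Then some algorithm and equilibrium yield the same buyer surplus and interim profits. Conversely, every equilibrium of every algorithm satisfies these conditions. Its proof does not use regularity of virtual costs. It remains only to repair a feasible allocation on null sets.

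Let $R_j(x)$ be the maximum of $\E[v_jy(v_j)]$ over functions $y:[0,1]\to[0,1]$ with $\E[y(v_j)]=x$. It is continuous in $x$ and is attained by a cutoff rule that may randomize at the cutoff. Almost everywhere, $T_j^\nu\le V_j\le R_j(Q_j^\nu)$. Both $T^\nu_j$ and $Q^\nu_j$ are left-continuous on $(0,1]$ and continuous at $0$, so $T_j^\nu\le R_j(Q_j^\nu)$ everywhere.

Call a type $c$ exceptional if $Q_j(c)\ne Q_j^\nu(c)$ or $V_j(c)<T_j^\nu(c)$. If seller $j$ alone has an exceptional type $c$, give her the cutoff rule with probability $Q_j^\nu(c)$ and give her rivals nothing. If several sellers have exceptional types, let no one sell. Exceptional types are null, so the interim outcomes of other types do not change. The conditions of IS now hold at every type, and payoffs are unchanged.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:verification}}\label{app:verification}

By \eqref{eq:mixture} and Fubini's theorem,
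\[
\E[q_j\sigma_j]=\E[A_jV_j-D_jQ_j]
=\E[A_j(V_j-T_j)]+\int\E\big[\sigma_j(r,c_j)\one\{c_j\le r\}\big]\,d\nu_j(r).
\]
Substituting the definition of $\Gamma_j$ gives
\begin{multline}\label{eq:identity}
\E[q_j\sigma_j]+\E[\Phi_j(v_j)]-w_0\E[V_j-T_j]-w_j\Pi_j\\
=\E[(A_j-w_0)(V_j-T_j)]+\int\Gamma_j\,d\nu_j+\Big(\E[\Phi_j(v_j)]-\int\Phi_j\,d\nu_j\Big).
\end{multline}
The first two terms on the right are nonnegative, since $V_j=T_j=0$ almost everywhere above $\bar v_j$. For the third, write $\Phi_j(r)=\Phi_j(0)+\int(r-t)^+d\mu_j(t)$, where $\mu_j$ is a nonnegative measure on $[0,\bar v_j)$. By \eqref{eq:mixture} and \eqref{eq:cap},
\begin{equation}\label{eq:phi}
\E[\Phi_j(v_j)]-\int\Phi_j\,d\nu_j=\Phi_j(0)\big(1-\nu_j([0,1])\big)+\int(\bar U_j-U_j)\,d\mu_j\ \ge\ 0 .
\end{equation}
Now sum \eqref{eq:identity} over sellers and use $\sum_jq_j\sigma_j\le\max_{0\le j\le J}\sigma_j$. This expresses $C-W_w$ as a sum of nonnegative terms. As each $\Gamma_j$ is continuous, they all vanish exactly when (a)--(d) hold.\hfill$\square$

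\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

I use two classical results. First, let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If $L:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_X\inf_YL=\inf_Y\max_XL$ (Fan, 1953). Second, an $L^1$-bounded sequence on a finite measure space has a subsequence such that the Ces\`aro means of all further subsequences converge almost everywhere to one integrable function (Koml\'os, 1967).

\medskip\noindent\textbf{Step 1 (Minimax).}
Let $X$ be the set of pairs $(q,\nu)$, where $q$ is an allocation with $q_j=0$ on $\{c_j\ge\bar v_j\}$ and each $\nu_j$ is any nonnegative measure on $[0,\bar v_j]$ of mass at most one. This set is convex, and it is compact in the weak$^*$ topologies of $L^\infty$ and of measures. Let $Y$ be the set of all score profiles. Define
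\[
\delta_j(r)=w_j\pi_j(r)-\E\big[\sigma_j(r,c_j)\one\{c_j\le r\}\big],\qquad
L=\sum_j\Big(\E[q_j\sigma_j]+\int\delta_j\,d\nu_j\Big).
\]
Each $\sigma_j$ is integrable and each $\delta_j$ is continuous, so the minimax theorem applies. By Fubini's theorem,
\[
L=\sum_j\Big(\E\big[A_j(V_j-T_j^\nu)-D_j(Q_j-Q^\nu_j)\big]+w_j\int\pi_j\,d\nu_j\Big).
\]
Hence $\inf_YL=-\infty$ unless
\begin{equation}\label{eq:primal}
Q_j=Q_j^\nu\quad\text{and}\quad V_j\ge T^\nu_j\qquad\text{almost everywhere, for every $j$.}
\end{equation}
If \eqref{eq:primal} holds, then $q$ is feasible and $\inf_YL$ is its objective value. Up to null sets, every feasible allocation arises in this way. By Lemma~\ref{lem:implementation}, an optimal algorithm exists. Maximizing $L$ over $X$, and noting that $\delta_j(0)=0$, gives
\begin{equation}\label{eq:penalty}
W^*(w)=\inf_{\sigma\in Y}\Big\{\E\Big[\max_{0\le j\le J}\sigma_j\Big]+\sum_j\max_{r\in[0,\bar v_j]}\delta_j(r)\Big\}.
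\end{equation}

\medskip\noindent\textbf{Step 2 (Pure systems).}
The function $\delta_j$ is absolutely continuous, and so is its running maximum $\delta^*_j(r)=\max_{s\le r}\delta_j(s)$. Add the nonnegative amount $(\delta_j^*)'(c)/f_j(c)$ to the score of each type $c<\bar v_j$. The expectation in \eqref{eq:admissible} rises by $\delta_j^*(r)\ge\delta_j(r)$, so \eqref{eq:admissible} holds with $\Phi_j=0$. The expected maximum score rises by at most $\delta_j^*(\bar v_j)$. By \eqref{eq:penalty} and Lemma~\ref{lem:verification}, the infimum of $C$ over pure admissible systems is $W^*(w)$.

\medskip\noindent\textbf{Step 3 (A limit).}
Take pure admissible systems $\sigma^n$ with $C(\sigma^n,0)\to W^*(w)$ and $C(\sigma^n,0)\le K$. Put $b=|w_0|$, so that $\sigma^n_j(v,c)+bv$ is nondecreasing in $v$. For $\rho<\bar v_j$, independence and admissibility give
\[
\Pr(v_j\ge\rho)\,\E[\sigma_j^n(\rho,c_j)^+]\le K+b,\qquad
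\E\big[\sigma_j^n(\rho,c_j)\one\{c_j\le\rho\}\big]\ge-|w_j| .
\]
Thus $\sigma^n_j(\rho,\cdot)$ is bounded in $L^1([0,\rho],F_j)$. The same is true at any $\rho'\in(\rho,\bar v_j)$. Two values determine an affine function, so $A^n_j$ and $D_j^n$ are bounded in $L^1([0,\rho],F_j)$.

Apply Koml\'os's theorem with a diagonal argument as $\rho\uparrow\bar v_j$, and replace the resulting subsequence by its Ces\`aro means. By convexity, these means are admissible and still minimizing. We may therefore assume that $(A^n_j,D^n_j)\to(A_j,D_j)$ almost everywhere. The limits are integrable on $[0,\rho]$ for each $\rho<\bar v_j$, and $A_j\ge w_0$ below $\bar v_j$. Let $\sigma_j(v,c)=A_j(c)v-D_j(c)$.

Next, split off the part of $\sigma^n$ that may concentrate, in the spirit of the biting lemma of Brooks and Chacon (1980). Let $e^n_j$ be the indicator of $|A_j^n(c_j)-A_j(c_j)|+|D_j^n(c_j)-D_j(c_j)|>1$. Then $e_j^n\to0$ almost surely. Define
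\[
\Phi_j^n(r)=\E\big[e_j^n\,(\sigma_j^n(r,c_j)+br)^+\big].
\]
This function is nonnegative, convex, and nondecreasing. Admissibility of $\sigma^n$ implies
\begin{equation}\label{eq:split}
\E\big[(1-e^n_j)\sigma^n_j(r,c_j)\one\{c_j\le r\}\big]+\Phi_j^n(r)\ge w_j\pi_j(r).
\end{equation}
Write $Z^n_j=\sigma_j^n(v_j,c_j)^+$. With indices running over sellers, we have pointwise
\[
\max_j\,(1-e_j^n)Z^n_j+\sum_je_j^nZ^n_j\ \le\ \max_jZ^n_j+\sum_j\sum_{k\ne j}e^n_jZ^n_k .
\]
This is an equality if all $e^n_j$ vanish. If $e_i^n=1$, the left side is at most $Z^n_i+\sum_{k\ne i}e_i^nZ^n_k$, which proves it in the remaining case. For $k\ne j$, independence gives $\E[e^n_jZ_k^n]\le K\,\E[e_j^n]\to0$. Also, $\E[\Phi^n_j(v_j)]\le\E[e_j^nZ_j^n]+b\,\E[e^n_j]$. Therefore
\begin{equation}\label{eq:limsup}
\limsup_n\Big(\E\big[\max_j\,(1-e_j^n)Z_j^n\big]+\sum_j\E[\Phi_j^n(v_j)]\Big)\le W^*(w).
\end{equation}

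For $r<\bar v_j$, the sequence $\Phi^n_j(r)\le\E[\Phi_j^n(v_j)]/\Pr(v_j\ge r)$ is bounded. By Helly's selection theorem, a subsequence converges on $[0,\bar v_j)$ to a nonnegative, convex, nondecreasing function $\Phi_j$, which is thus continuous there. Define $\Phi_j(\bar v_j)$ as the left limit, possibly infinite. It is at most $\liminf_n\Phi_j^n(\bar v_j)$.

Fatou's lemma and \eqref{eq:limsup} give $C(\sigma,\Phi)\le W^*(w)$. The integrand in \eqref{eq:split} is dominated by $(|A_j|+|D_j|+1)\one\{c_j\le r\}$. Hence \eqref{eq:admissible} holds for every $r<\bar v_j$.

\medskip\noindent\textbf{Step 4 (Integrability at the top).}
Fix $j$ and drop the seller subscript, except on $w_j$. Let
\[
\kappa(\rho)=\E[A(c)\one\{c\le\rho\}]+\Phi'(\rho+).
\]
Since $\kappa+bF$ is nondecreasing, $\kappa$ has a limit in $(-\infty,\infty]$ as $\rho\uparrow\bar v$.

Suppose the limit is finite. Then $A$ is integrable and $\Phi$ is Lipschitz on $[0,\bar v]$. The negative part of $D$ is integrable because $-D\le\sigma^++b$ and $\E[\sigma^+]<\infty$. Condition \eqref{eq:admissible} bounds $\E[D(c)\one\{c\le r\}]$ above uniformly in $r<\bar v$, so $D$ is integrable. By continuity, \eqref{eq:admissible} also holds at $\bar v$.

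Suppose the limit is infinite. Choose $\rho_0\in(0,\bar v)$ such that $\kappa\ge b+|w_j|$ on $[\rho_0,\bar v)$. Let $\rho$ maximize $F(r)-r/(\bar v-\rho_0)$ on $[\rho_0,\bar v]$. Then $\rho<\bar v$, because $F(\bar v)-F(\rho_0)<1$. Moreover,
\[
(\bar v-r)\big(F(r)-F(\rho)\big)\le r-\rho\qquad\text{for }r\in[\rho,\bar v].
\]
Give types in $(\rho,\bar v)$ the score $b(v-\bar v)$, which is almost surely nonpositive. On $[\rho,\bar v]$, replace $\Phi$ by its right tangent at $\rho$. Neither change raises $C$. The coefficients are now integrable, and $\Phi$ is finite and continuous. For $r\ge\rho$,
\[
\Gamma(r)-\Gamma(\rho)=\kappa(\rho)(r-\rho)-b(\bar v-r)\big(F(r)-F(\rho)\big)-w_j\big(\pi(r)-\pi(\rho)\big)\ge0,
\]
because $\pi$ is $1$-Lipschitz.

Treating each seller in this way yields an admissible system with $C\le W^*(w)$. By Lemma~\ref{lem:verification}, it is a minimizer. This proves part~1.

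\medskip\noindent\textbf{Step 5 (Remaining claims).}
Part~2 follows from part~1 and Lemmas~\ref{lem:implementation} and~\ref{lem:verification}.

For part~3, fix a minimizer. Sellers with $c_j\ge\bar v_j$ have score zero and almost surely do not sell. All other sellers have slope at least $w_0>0$. Given costs, a tie between two of them, or between one of them and option $0$, confines $\mathbf v$ to a hyperplane. Such ties have probability zero, so (a) determines the allocation.

Finally, \eqref{eq:primal} is equivalent to $\E[A(V_j-T_j^\nu)-D(Q_j-Q_j^\nu)]\ge0$ for all $j$ and all bounded measurable $A\ge0$ and $D$. It therefore defines a closed convex subset of $X$. The payoffs $\Pi_j=\int\pi_j\,d\nu_j$ and $\BS=\sum_j\big(\E[v_jq_j]-\int rF_j(r)\,d\nu_j\big)$ are continuous and linear. The set of attainable payoffs is thus compact and convex, and $W^*$ is its support function.\hfill$\square$

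\subsection{Proof of Corollary~\ref{cor:prices}}\label{app:prices}

Let $j^*$ be the realized outcome. By (a), $\sigma_{j^*}\ge\sigma_k$ almost surely for every option $k$. Conditional on prices, costs are independent of $(\mathbf v,j^*)$, and the distribution of $c_j$ depends only on $p_j$. Taking expectations conditional on $(\mathbf v,\mathbf p,j^*)$ gives the claim.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:virtual}}\label{app:virtual}

Fix a seller with $w_j\le w_0$. The function $\bar\gamma_j$ is nondecreasing, and it is constant on each open interval on which $\bar I_j<I_j$.

It also satisfies $\bar\gamma_j(c)\ge w_0c$ for $c>0$. To see this, let $c'\ge c$ be the first point at which $\bar I_j=I_j$. For $x<c'$,
\[
\bar\gamma_j(c)=\bar\gamma_j(c')\ge\frac{\bar I_j(c')-\bar I_j(x)}{F_j(c')-F_j(x)}\ge\frac{I_j(c')-I_j(x)}{F_j(c')-F_j(x)}\ge w_0x .
\]
Now let $x\uparrow c'$. At zero, set $\bar\gamma_j(0)=0$.

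Let $\sigma_j^\circ$ be the score in the statement. With $\Phi_j=0$, its slack in \eqref{eq:admissible} is $I_j-\bar I_j\ge0$. Take any minimizer $(\sigma,\Phi)$, and let $M_j\ge0$ be the highest score among options other than $j$. Consider the allocation in which only seller $j$ sells, with
\[
q_j=\one\{w_0v_j-\bar\gamma_j(c_j)>M_j\}.
\]
It satisfies \eqref{eq:sufficient}, and its measure $\nu_j$ puts no mass on $\{\bar I_j<I_j\}$. The right side of \eqref{eq:identity} is therefore zero for $(\sigma^\circ_j,0)$, and it is nonnegative for $(\sigma_j,\Phi_j)$. Hence
\begin{align*}
\E[\max\{\sigma_j,M_j\}]+\E[\Phi_j(v_j)]
&\ge\E[(1-q_j)M_j]+\E[q_j\sigma_j]+\E[\Phi_j(v_j)]\\
&\ge\E[(1-q_j)M_j]+\E[q_j\sigma^\circ_j]=\E[\max\{\sigma_j^\circ,M_j\}].
\end{align*}
Replacing $(\sigma_j,\Phi_j)$ by $(\sigma_j^\circ,0)$ thus gives another minimizer. Repeating this for each seller with $w_j\le w_0$ proves the first claim.

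Now let $w_j\le w_0$ for all $j$. Take an incentive-compatible, individually rational mechanism, and let $u_j\ge0$ be the profit of seller $j$'s highest type. By the envelope formula, its objective equals
\[
\sum_j\Big(\E\big[q_j(w_0v_j-\gamma_j(c_j))\big]-(w_0-w_j)u_j\Big).
\]
Since $Q_j$ is nonincreasing, $\E[Q_j(\gamma_j-\bar\gamma_j)]=\int(I_j-\bar I_j)\,d\nu_j\ge0$. The objective is thus at most $\E[\max_j(w_0v_j-\bar\gamma_j(c_j))^+]$, which equals $W^*(w)$ by the first claim. The direct mechanism induced by an optimal algorithm attains this value.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

Fix a minimizer and the optimal allocation, which is unique by Theorem~\ref{thm:main}. Here $\bar v_j=1$ for all $j$. Let $\bar g$ bound the density of $G$, and let $M_j$ be the highest score among options other than $j$. For almost every $c\in[1/2,1)$, monotonicity and \eqref{eq:cap} give $(1-c)Q_j(c)\le U_j(2c-1)\le2\bar g(1-c)^2$. Thus
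\begin{equation}\label{eq:vanish}
Q_j(c)\le2\bar g(1-c).
\end{equation}
Smoothness has two further consequences. Positive-probability events determined by $(v_k,c_k)$ for distinct $k$ occur jointly with positive probability. Also, for each positive-probability event $E$ determined by $(\mathbf v_{-j},\mathbf c_{-j})$, there is $\eta>0$ such that $\Pr(v_j\in S,\,E)\ge\eta|S|$ for every interval $S\subseteq[0,1]$, where $|S|$ is its length.

\medskip\noindent\textbf{Step 1 (Rival scores).}
Let $m^*$ be the largest essential infimum of a seller's score, attained by seller $i$. Suppose $m^*\ge0$. Then $\sigma_i(0,c)\ge m^*$ for almost every $c$, so $\sigma_i\ge m^*+w_0/2$ when $v_i\ge1/2$. The event $\{M_i<m^*+w_0/2\}$ has positive probability. By (a), $Q_i$ is essentially bounded away from zero, contrary to \eqref{eq:vanish}. Every seller's score is therefore negative with positive probability, and so $\Pr(M_j=0)>0$ for every $j$.

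Suppose that $M_j=0$ almost surely, and take a rival $k$. Then $\sigma_k(r,c)\le-w_0(1-r)$ for all $r\in[0,1]$ and almost every $c$. By (a), $\nu_k=0$, and by (d), $\Phi_k=0$. Admissibility now requires
\[
-w_0(1-r)F_k(r)\ge w_k\pi_k(r)\ge-|w_k|\,rF_k(r),
\]
which fails for small $r>0$. Hence $\Pr(M_j>0)>0$.

Fix $j$ and drop the seller subscript, except on $w_j$. We have shown that there are $m,\eta>0$ such that, for every interval $S\subseteq[0,1]$,
\begin{equation}\label{eq:rivals}
\Pr(v\in S,\ M=0)\ge\eta|S|,\qquad\Pr(v\in S,\ M\ge m)\ge\eta|S| .
\end{equation}

\medskip\noindent\textbf{Step 2 (Removing $\Phi$).}
Suppose $U(t)=\bar U(t)$ for some $t\in[0,1)$. The tangent to $\bar U$ at $t$ then lies below $U$. For $t>0$, this holds because $U\le\bar U$, so any subgradient of the convex function $U$ at $t$ is a subgradient of the differentiable function $\bar U$. For $t=0$, it holds because $Q\le1=-\bar U'(0)$. It follows that $\bar U(c)-U(c)\le\bar g(c-t)^2/2$ for all $c$. Since $V\ge T$, for almost every $c$,
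\begin{equation}\label{eq:loss}
\E\big[\,|v-c|\cdot|q-\one\{v>c\}|\ \big|\ c\,\big]=\bar U(c)-\big(V(c)-cQ(c)\big)\le\bar g(c-t)^2/2 .
\end{equation}

Choose $N>0$ with $\eta N^2>\bar g$, and put $h=N|c-t|$ for $c\ne t$. Suppose $c+h\le1$ and $\sigma(c+h,c)<m$. Then type $c$ does not sell when $v\in(c,c+h)$ and $M\ge m$. By \eqref{eq:rivals}, the left side of \eqref{eq:loss} is at least $\eta h^2/2$, a contradiction. Likewise, suppose $c-h\ge0$ and $\sigma(c-h,c)>0$. Then type $c$ sells when $v\in(c-h,c)$ and $M=0$, which gives the same contradiction.

If $t>0$, both conclusions apply to almost every $c$ near $t$, and they yield $A(c)\ge m/(2N|c-t|)$. This is impossible, because $A$ is $F$-integrable and $f$ is bounded away from zero. Hence $U<\bar U$ on $(0,1)$. By (d) and \eqref{eq:phi}, $\mu$ is concentrated at $0$, so $\Phi$ is affine.

If $\Phi$ is constant, then $\max_r\delta(r)\le\Phi(0)$. The construction in Step~2 of Appendix~\ref{app:main} removes $\Phi$ without raising $C$.

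Otherwise, $\mu(\{0\})>0$, and so $U(0)=\bar U(0)$. The first conclusion above, with $t=0$, gives $\sigma(c,c)\ge m-NcA(c)$ for almost every small $c$. For small $r$, therefore,
\[
\E[\sigma(r,c)\one\{c\le r\}]\ge mF(r)-Nr\,\E[A(c)\one\{c\le r\}]=mF(r)-o(r).
\]
The ratio $F(r)/r$ is bounded away from zero, and $\pi(r)=o(r)$. Thus \eqref{eq:admissible} holds without $\Phi$ on some interval $[0,\varepsilon]$ with $0<\varepsilon<1$. Add the affine function $\Phi(v)/F(\varepsilon)$ to the score of each type $c\le\varepsilon$, and set $\Phi=0$. Condition \eqref{eq:admissible} is unchanged for $r\ge\varepsilon$ and still holds for $r<\varepsilon$. The expected maximum score rises by at most $\E[\Phi(v)]$, so $C$ does not rise.

Applying this step to each seller in turn gives a pure minimizer.

\medskip\noindent\textbf{Step 3 (Excess slope).}
Let the minimizer be pure, and let $w_j>w_0$. Suppose that $A=w_0$ for almost every active type. By (a) and \eqref{eq:rivals}, almost everywhere,
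\[
Q(c)\ge\eta\,\big|\{v\in[0,1]:\sigma(v,c)>0\}\big| .
\]
Hence $\sigma(1,c)\le0$ for almost every inactive type. For almost every active type, $Q(c)\ge\eta\min\{1,\sigma(1,c)/w_0\}$. By \eqref{eq:vanish}, there is a constant $N'>0$ with $\sigma(1,c)\le N'(1-c)$ for almost every $c$ near $1$.

Let $\bar r$ be the top of the support of $\nu$, with $\bar r=0$ if $\nu=0$. Almost all types below $\bar r$ are active, and almost all types above it are inactive. The function $\Gamma$ vanishes at $0$ and, by (c), on the support of $\nu$. At any such point $r$,
\begin{align*}
0\le\Gamma(1)-\Gamma(r)&=w_0(1-r)F(r)+\E[\sigma(1,c)\one\{c>r\}]-w_j\int_r^1F(c)\,dc\\
&\le\E[\sigma(1,c)\one\{c>r\}]-(w_j-w_0)\int_r^1F(c)\,dc .
\end{align*}
If $\bar r<1$, the last expression is negative at $r=\bar r$. If $\bar r=1$, then $\nu(\{1\})=0$ by \eqref{eq:vanish}, so the support contains points $r<1$ arbitrarily close to $1$. At these points the last expression is at most
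\[
(1-r)\big[N'(1-F(r))-(w_j-w_0)F(r)\big],
\]
which is eventually negative. Both cases are contradictions. Thus $A>w_0$ on a positive-measure set of active types, and (b) gives $V=T$ almost everywhere on that set.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

\noindent\textbf{Step 1 (Guarantee).}
Let $s_1\ge\dots\ge s_J$ be the numbers $(v_j-c_j)^+$ in decreasing order, with ties broken by seller index, and put $s_{J+1}=0$. Let $x_i=a_i/H_J(\lambda)$ and $x_0=0$. Allocate to the seller of rank $i$ with probability $x_i$ if $s_i>0$, and with probability zero otherwise. Since $x_1\ge\dots\ge x_J$, this allocation satisfies \eqref{eq:sufficient} and is feasible.

Raise the cost of the seller of rank $i$ while holding everything else fixed. For $k\ge i$, she has rank $k$ while her surplus lies in $(s_{k+1},s_k)$. The integral of her allocation over all higher costs is therefore $\sum_{k\ge i}x_k(s_k-s_{k+1})$. Summing over ranks gives
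\[
\mathrm{SS}=\E\Big[\sum_{k=1}^Jkx_k(s_k-s_{k+1})\Big]=\E\Big[\sum_{k=1}^J\big(kx_k-(k-1)x_{k-1}\big)s_k\Big].
\]
Also, $\TS=\E[\sum_kx_ks_k]$. The coefficient of $s_k$ in $(1-\lambda)\TS+\lambda\,\mathrm{SS}$ is thus
\[
\big(1+(k-1)\lambda\big)x_k-(k-1)\lambda\,x_{k-1}.
\]
It equals $x_1$ for $k=1$ and zero for $k\ge2$. The objective is exactly $\TS^*/H_J(\lambda)$, and by Lemma~\ref{lem:implementation} an algorithm attains it.

\medskip\noindent\textbf{Step 2 (Tightness).}
For $\lambda=0$, we have $H_J(0)=1$ and $W_0^*\le\TS^*$.

For $0<\lambda<1$, take the market in the statement. There $\pi_j(r)=(1-\lambda)rF_j(r)$. The pure system $\sigma_j(v,c)=(1-\lambda)v$ has $A_j=w_0$, $\Gamma_j=0$, and $C=1-\lambda$. All sellers have the same positive score, and the allocation of Step~1 makes a sale with probability one. Conditions (a)--(d) hold, so
\[
W_\lambda^*=1-\lambda=\TS^*/H_J(\lambda).
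\]

In the same market, the same system is admissible for the weights $w_0=0$ and $w_j=1$. Hence $W_1^*\le1-\lambda=\TS^*/H_J(\lambda)$ there. Letting $\lambda\uparrow1$ proves tightness at $\lambda=1$.\hfill$\square$

\end{document}
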